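# Designing channels for communication-constrained hypothesis testing: Instance optimality, rounds of interaction, and hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one can efficiently find a nearly optimal protocol for testing a *given* family of $M$ distributions when each sample must be quantized. The answer depends on the number of rounds of interaction. For a fixed message alphabet, we give an efficient adaptive protocol whose sample complexity is within logarithmic factors of the optimum on every family. With $r$ rounds, we lose a further factor of $M^{1/r}$, up to logarithms. This exponent is optimal: for every fixed $r$ and $\eta>0$, it is NP-hard to approximate the $r$-round sample complexity within $M^{1/r-\eta}$. Thus, good adaptive protocols are easy to find, while good non-adaptive protocols are as hard to find as good graph colorings. The algorithms round a semidefinite program using a reverse data processing inequality for families of distributions.

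## 1 Introduction

In decentralized detection, a statistician chooses how the data will be compressed before seeing them. Each of $n$ users holds an independent sample from an unknown member of a known family $\mathcal P=\{p_1,\dots,p_M\}$ of distributions on $k$ symbols. User $i$ passes the sample through a channel $\mathbf T_i$ with $D$ outputs, and a server must identify the distribution from the messages. Even for $D=2$, there are $2^k$ deterministic channels to choose from.

For $M=2$, this choice is well understood. Pensia, Jog, and Loh [PJL22] proved a reverse data processing inequality: an efficiently computable channel preserves the squared Hellinger distance up to a logarithmic factor (see also [BNOP21]). Choosing the channels adaptively saves only a constant factor [KPJ25].

For $M>2$, the protocols of [PJL22] are tournaments of binary tests. Up to logarithms, they use $M/\rho^2$ adaptive or $M^2/\rho^2$ non-adaptive users, where $\rho$ is the smallest pairwise Hellinger distance. The linear dependence on $M$ cannot be avoided in the worst case. On a particular family, however, a single channel may separate many pairs, and a tournament may be very wasteful. For example, $M$ point masses can be tested with $\lceil\log_2M\rceil$ bits. We therefore ask:

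> *Given $\mathcal P$, can we efficiently find channels that are nearly optimal for this family? Does interaction make them easier or harder to find?*

Let $n_r^*$ be the sample complexity of the given family with $r$ rounds of interaction, and let $n^*$ be the sample complexity with unrestricted adaptivity.

**Adaptive channels.** We give an efficient protocol with sample complexity
$$O\big(n^*\,(D+\log n^*)\log M\big).\tag{1}$$
Choosing the currently most informative experiment is a classical strategy [Che59, NJ13], and approximation guarantees are known when the experiments are listed explicitly [GJL21]. Instance-wise complexity measures for related models include the statistical dimension [Fel17] and the decision-estimation coefficient [FKQR21, CR25]. These are defined by optimizing over all possible queries. Our contribution is to carry out that optimization, approximately, in polynomial time.

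**Limited adaptivity.** With $r$ rounds, we give an efficient protocol with sample complexity
$$O\big(n^*\cdot rM^{1/r}\,(D+\log n^*)\log^4M\big).\tag{2}$$
Adaptivity gaps of this form are known for decision trees and stochastic covering with explicitly listed tests [AAK19, GGN21].

One might expect a much better guarantee against the weaker benchmark $n_r^*$. For explicitly listed noiseless tests, the one-round problem is an instance of set cover and has a logarithmic approximation. For channels, we show that improving the exponent $1/r$ is NP-hard, even against $n_r^*$.

Earlier hardness results for decentralized detection [TA85] concern exact optimization with dependent observations. For independent observations, Tsitsiklis [Tsi88] expressed the optimal non-adaptive error exponent as an optimization over mixtures of quantizers. A recent preprint [LP26] studies the computation of optimal $M$-ary channels under local privacy.

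**Our contributions.**

1. (Finding a good channel.) We approximately maximize the average squared Hellinger distance within a weighted family, in polynomial time (Theorem 3.1 and Corollary 3.2). The rounding step extends the reverse data processing inequality from pairs to families (Lemma 3.3).
2. (Instance-optimal protocols.) We prove the bounds (1) and (2) (Theorems 4.2 and 4.3). If all likelihood ratios are bounded, one-round protocols can also be optimized up to logarithmic factors (Proposition 4.7).
3. (Hardness.) We construct families whose $r$-round sample complexity determines the chromatic number of a given graph up to logarithmic factors. Hence the exponent in (2) is optimal, both computationally and statistically (Theorem 5.1 and Remark 5.3).

Section 2 collects definitions and standard facts. Section 3 treats the choice of a single channel. Sections 4 and 5 contain the upper and lower bounds.

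## 2 Preliminaries

**Notation.** We write $\Delta_k$ for the distributions on $[k]$ and $\mathcal T_D$ for the channels from $[k]$ to $[D]$, viewed as column-stochastic matrices. We set $d_h^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$ and $\beta(p,q)=\sum_x\sqrt{p_xq_x}=1-d_h^2(p,q)/2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A distribution $\pi$ is *balanced* if $\max_a\pi_a\le1/2$.

### 2.1 Basic facts

**Fact 2.1** (Hellinger distance). The function $d_h$ is a metric with $d_{\rm TV}\le d_h$. Its square is jointly convex and subadditive over products. The affinity $\beta$ is multiplicative over products, and $p(\{x:q_x\ge p_x\})\le\beta(p,q)$.

**Fact 2.2** (Algorithmic Grothendieck inequality [AN06]). There are a constant $c_0\in(0,1)$ and a deterministic polynomial-time algorithm which, given a matrix $B$, finds signs $\tau_e,\sigma_x$ such that
$$\sum_{e,x}B_{ex}\tau_e\sigma_x\ge c_0\sum_{e,x}B_{ex}\langle\zeta_e,\xi_x\rangle\quad\text{for all unit vectors }\zeta_e,\xi_x.$$

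**Fact 2.3** (Cheeger's inequality [Chu97, KVV04]). Let $(w_{ab})$ be symmetric nonnegative weights on a set $U$ with $|U|\ge2$, and let $\phi\in(0,1)$. Put $\mathrm{vol}_U(A)=\sum_{a\in A,b\in U}w_{ab}$. In polynomial time, one can do one of the following:

1. Find $\emptyset\ne A\subsetneq U$ with $\sum_{a\in A,b\in U\setminus A}w_{ab}\le\phi\min\{\mathrm{vol}_U(A),\mathrm{vol}_U(U\setminus A)\}$.
2. Certify that $\mathrm{vol}_U(U)>0$ and that, with $\pi_a=\mathrm{vol}_U(\{a\})/\mathrm{vol}_U(U)$, all Euclidean vectors $\xi_a$ satisfy
$$\sum_{a,b\in U}w_{ab}\|\xi_a-\xi_b\|^2\ge\frac{\phi^2}{4}\,\mathrm{vol}_U(U)\sum_{a,b\in U}\pi_a\pi_b\|\xi_a-\xi_b\|^2.$$

**Fact 2.4** (Chromatic number). Let $G$ be a graph on $N$ vertices, with chromatic number $\chi$ and fractional chromatic number $\chi_f$.

1. (Linear programming duality.) Some distribution on the vertices gives mass at most $1/\chi_f$ to every independent set.
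2. ([Lov75].) We have $\chi_f\le\chi\le(1+\ln N)\chi_f$.
3. ([Zuc07].) For every $\eta>0$, it is NP-hard to approximate $\chi$ within $N^{1-\eta}$.

### 2.2 Testing with limited adaptivity

**Definition 2.5** ($r$-round protocols). Let $\mathcal P=\{p_1,\dots,p_M\}\subseteq\Delta_k$ consist of $M\ge2$ distinct distributions. In each of $r$ rounds, the server uses the earlier messages to choose a number of new users and a channel in $\mathcal T_D$ for each. Finally, it outputs $\hat a\in[M]$. The protocol *solves* the problem if
$$\sum_{a=1}^M P_a(\hat a\ne a)\le0.1,$$
where $P_a$ is the law of the messages when the samples are i.i.d. from $p_a$. We let $n_r^*=n_r^*(\mathcal P,D)$ be the least $n$ such that some solving protocol never uses more than $n$ users, and put $n^*=\min_r n_r^*$.

Thus $n_1^*$ and $n^*$ are the non-identical and adaptive sample complexities of [PJL22]. Public randomness does not change them, since the coins can be fixed to minimize the total error.

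The input lists the probabilities as rational numbers. A protocol is *efficient* if the server's running time is polynomial in the input length, $D$, and the number of users. Square roots and solutions of semidefinite programs are computed to polynomially many bits. This affects only constants, and we suppress it.

Both of our lower-bound arguments use the following weak form of the chain rule for Hellinger distance [Jay09, FKQR21].

**Lemma 2.6.** Let $P$ and $Q$ be laws of $(Y_1,\dots,Y_n)$, specified by kernels $P_i(\cdot\mid Y_{<i})$ and $Q_i(\cdot\mid Y_{<i})$. Let $h_i$ be the Hellinger distance between these kernels, and let $V=\sum_ih_i^2$. Then
$$d_{\rm TV}(P,Q)\le\tfrac15+25\,\mathbb E_Q[V].$$

*Proof.* Halt both processes just before the first step $i$ with $\sum_{j\le i}h_j^2>1/25$. This decision depends only on $Y_{<i}$. By backward induction, the affinity of the halted laws is at least the smallest value of $\prod_i(1-h_i^2/2)$ along a halted path, which is at least $1-1/50$. Their total variation distance is therefore at most $1/5$.

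For any event $E$, the halted process determines whether $E\cup\{V>1/25\}$ occurs. Hence $P(E)\le Q(E)+Q(V>1/25)+1/5$, and Markov's inequality finishes the proof. ∎

## 3 A reverse data processing inequality for families

### 3.1 Main result

For $z\in\mathbb R$ and $s\ge0$, define $\psi(z,s)=z^2/(s+|z|)$, with $\psi(0,0)=0$. Fix a reference distribution $q\in\Delta_k$ of full support, vectors $\delta_1,\dots,\delta_m\in\mathbb R^k$ with $\|\delta_e\|_1\le2$, and weights $\pi\in\Delta_m$. We measure the quality of a channel by
$$\Phi(\mathbf T)=\sum_e\pi_e\sum_y\psi\big((\mathbf T\delta_e)_y,(\mathbf Tq)_y\big)\in[0,2].$$

**Theorem 3.1** (Nearly optimal channels). Let $D\ge2$ and suppose $\Phi^*:=\max_{\mathbf T\in\mathcal T_D}\Phi(\mathbf T)>0$. A deterministic polynomial-time algorithm finds $\mathbf T^*\in\mathcal T_D$ with
$$\Phi(\mathbf T^*)\gtrsim\frac{\Phi^*}{D+\log(4/\Phi^*)}.$$

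We mainly apply this result to the average squared distance within a family. For $\pi\in\Delta_M$, define
$$H_\pi(\mathbf T)=\sum_{a,b}\pi_a\pi_b\,d_h^2(\mathbf Tp_a,\mathbf Tp_b),\qquad H_\pi^*=\max_{\mathbf T\in\mathcal T_D}H_\pi(\mathbf T).$$

**Corollary 3.2.** If $H_\pi^*>0$, one can find in polynomial time a channel $\mathbf T_\pi\in\mathcal T_D$ with
$$H_\pi(\mathbf T_\pi)\gtrsim\frac{H_\pi^*}{D+\log(4/H_\pi^*)}.$$

*Proof.* Take $q=\sum_a\pi_ap_a$ and $\delta_a=p_a-q$, discarding hypotheses with $\pi_a=0$ and symbols with $q_x=0$. For $s,s'\ge0$, the quantity $(\sqrt s+\sqrt{s'})^2$ lies between $\frac12(s+|s'-s|)$ and $4(s+|s'-s|)$. Thus
$$\tfrac14\psi(s'-s,s)\le(\sqrt{s'}-\sqrt s)^2\le2\psi(s'-s,s).$$
Put $\Psi(\mathbf T)=\sum_a\pi_ad_h^2(\mathbf Tp_a,\mathbf Tq)$. Convexity and the triangle inequality give $\Psi\le H_\pi\le4\Psi$. Therefore $\Phi/4\le H_\pi\le8\Phi$, and Theorem 3.1 applies. ∎

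To prove Theorem 3.1, we first let the user report a real number $f_x\in[-1,1]$ on seeing $x$. We assign this report the value
$$J(f)=\sum_e\pi_e\,\psi\Big(\langle\delta_e,f\rangle,\ \sum_xq_xf_x^2\Big)\in[0,2].$$
We show that every real-valued report can be quantized at a logarithmic cost, and that a good one can be found efficiently.

### 3.2 Quantizing a real-valued report

The function $\psi$ increases with $|z|$, decreases with $s$, and satisfies $\psi(z,s)\le|z|$ and $\psi(z,s/2)\le2\psi(z,s)$. We use three further properties:
$$\psi(z+z',s+s')\le\psi(z,s)+\psi(z',s'),\tag{3}$$
$$\psi(tz,t^2s)\le\psi(z,s)\quad\text{for }|t|\le1,\tag{4}$$
$$\tfrac14\psi(z,s)\le\max_{|g|\le1}\,(gz-sg^2)\le\psi(z,s).\tag{5}$$
Inequality (3) follows from monotonicity in $|z|$ and Cauchy–Schwarz. Together with homogeneity, it shows that $\psi$ is convex. For $t\neq0$, the left side of (4) equals $z^2/(s+|z|/|t|)$. The maximum in (5) equals $z^2/(4s)$ when $|z|<2s$, and $|z|-s$ otherwise.

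**Lemma 3.3** (Reverse data processing inequality). Given $f\in[-1,1]^k$ with $J(f)>0$ and $D\ge2$, one can find in polynomial time a channel $\mathbf T\in\mathcal T_D$ with
$$\Phi(\mathbf T)\gtrsim J(f)\min\left\{1,\frac{D}{\log(4/J(f))}\right\}.$$

*Proof.* Let $J=J(f)$, $L=\lceil\log_2(4/J)\rceil$, and $\Lambda=\{\pm2^{-j}:0\le j\le L\}$. Define a channel $\mathbf S$ with output $Z\in\Lambda\cup\{0\}$ as follows. If $|f_x|<2^{-L}$, output $0$. Otherwise, round $f_x$ randomly to a neighboring element of $\Lambda$, so that $\mathbb E[Z\mid x]=f_x$.

Since $|Z|\le2|f_x|$ and $\mathbb E[|Z|\mid x]\le|f_x|$, we have $\mathbb E[Z^2\mid x]\le2f_x^2$. Consequently,
$$\sum_xq_xf_x^2\ge\frac12\sum_{t\in\Lambda}t^2(\mathbf Sq)_t,\qquad\Big|\langle\delta_e,f\rangle-\sum_{t\in\Lambda}t\,(\mathbf S\delta_e)_t\Big|\le2^{1-L}\le\frac J2.$$
Applying (3) and then (4), we obtain
$$\psi\Big(\langle\delta_e,f\rangle,\sum_xq_xf_x^2\Big)\le\frac J2+\sum_{t\in\Lambda}\psi\Big(t(\mathbf S\delta_e)_t,\frac{t^2}2(\mathbf Sq)_t\Big)\le\frac J2+2\sum_{t\in\Lambda}\psi\big((\mathbf S\delta_e)_t,(\mathbf Sq)_t\big).$$
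Averaging over $e$ shows that the $2L+2$ outputs in $\Lambda$ contribute at least $J/4$ to $\Phi(\mathbf S)$. Keep the $D-1$ outputs with the largest contributions (or all of them, if there are fewer), and merge the rest. The resulting channel has value at least $\frac J4\min\{1,\frac{D-1}{2L+2}\}$. ∎

**Remark 3.4.** For two distributions, take $q=(p_1+p_2)/2$, the single vector $\delta=(p_1-p_2)/2$, and $f=\delta/q$. Then $J(f)\asymp d_h^2(p_1,p_2)$, so Lemma 3.3 recovers the logarithmic bound of [PJL22, Corollary 3.4]. By [PJL22, Theorem 4.3], the logarithm in the lemma cannot be removed. Rounding to powers of two is also used in the converse of the expander mixing lemma [BL06], and related ratio objectives are studied in [BCMV12].

### 3.3 Finding a real-valued report

The second argument of $\psi$ in $J(f)$ does not depend on the signs of $f$. We can therefore choose the magnitudes by a semidefinite program and the signs by Grothendieck's inequality.

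**Lemma 3.5.** One can find in polynomial time an $f\in[-1,1]^k$ with $J(f)\gtrsim\max_{A\subseteq[k]}J(\mathbb I_A)$.

*Proof.* For each power of two $s\in[\min_xq_x,1]$, solve the following program over vectors $\xi_x,\zeta_e$ of norm at most one:
$$\text{maximize}\quad\sum_{e,x}\pi_e\delta_e(x)\langle\zeta_e,\xi_x\rangle-s\sum_e\pi_e\|\zeta_e\|^2\quad\text{subject to}\quad\sum_xq_x\|\xi_x\|^2\le s.$$
This is a semidefinite program in the Gram matrix. Denote its value by $\mathrm{SDP}(s)$.

Given a nonempty set $A$, choose $s\in[q(A),2q(A))$. Taking the scalars $\xi_x=\mathbb I_A(x)$ and optimizing over scalar $\zeta_e$, inequality (5) gives $\mathrm{SDP}(s)\ge J(\mathbb I_A)/8$.

Conversely, take an optimal solution and apply Fact 2.2 to the matrix $B_{ex}=\pi_e\delta_e(x)\|\zeta_e\|\|\xi_x\|$. Set $f_x=\sigma_x\|\xi_x\|$ and $g_e=c_0\tau_e\|\zeta_e\|$. Since $\sum_xq_xf_x^2\le s$, inequality (5) gives
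$$J(f)\ge\sum_e\pi_e\big(g_e\langle\delta_e,f\rangle-sg_e^2\big)\ge c_0^2\,\mathrm{SDP}(s).$$
Return the best $f$ over the polynomially many values of $s$. ∎

*Proof of Theorem 3.1.* Since $\Phi$ is convex, it is maximized by a deterministic channel, that is, by a partition $A_1,\dots,A_D$ of $[k]$. Hence $\Phi^*=\sum_yJ(\mathbb I_{A_y})$, and Lemma 3.5 finds $f$ with $J(f)\ge c\,\Phi^*/D$ for an absolute constant $c\in(0,1)$. Lemma 3.3 then gives a channel with
$$\Phi(\mathbf T^*)\gtrsim\frac{\Phi^*}{\max\{D,\log(4D/(c\,\Phi^*))\}}\gtrsim\frac{\Phi^*}{D+\log(4/\Phi^*)}.\qquad∎$$

## 4 Upper bounds

### 4.1 Adaptive channels

We first show that the channels of Corollary 3.2 are competitive with every adaptive protocol. The comparison with a reference distribution is the usual argument behind the lower bounds in [Fel17, FKQR21].

**Lemma 4.1.** There is an absolute constant $c_1>0$ such that, for every balanced $\pi\in\Delta_M$,
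$$H_\pi(\mathbf T_\pi)\ge\gamma:=\frac{c_1}{n^*(D+\log n^*)}.$$

*Proof.* Fix an optimal adaptive protocol, padded with constant channels so that it always has $n^*$ users. Let $Q$ be the law of its messages when the samples come from $q=\sum_a\pi_ap_a$.

All indices $a$ but at most one satisfy $Q(\hat a=a)\le1/2$, and hence $d_{\rm TV}(P_a,Q)\ge0.4$. For these indices, Lemma 2.6 gives
$$\mathbb E_Q\sum_{i=1}^{n^*}d_h^2(\mathbf T_ip_a,\mathbf T_iq)\ge\frac1{125}.$$
They have total weight at least $1/2$, because $\pi$ is balanced. By convexity, every channel satisfies $\sum_a\pi_ad_h^2(\mathbf Tp_a,\mathbf Tq)\le H_\pi^*$. Thus $H_\pi^*\ge1/(250n^*)$, and Corollary 3.2 applies. ∎

**Theorem 4.2** (Instance-optimal adaptive protocol). There is an efficient adaptive rule for choosing channels under which maximum likelihood solves the problem as soon as the number of users exceeds $Cn^*(D+\log n^*)\log M$, for an absolute constant $C$. The rule does not need to know $n^*$.

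*Proof.* After observing $y=(y_1,\dots,y_t)$, put $w_a=\sqrt{P_a(y)}$. We choose the next channel $\mathbf T$ so that, with $h_{ab}=d_h(\mathbf Tp_a,\mathbf Tp_b)$,
$$\sum_{a\ne b}w_aw_bh_{ab}^2\ge\frac\gamma3\sum_{a\ne b}w_aw_b.\tag{6}$$
If at most one weight is positive, any channel works. If $\pi\propto w$ is balanced, take $\mathbf T=\mathbf T_\pi$ and apply Lemma 4.1.

Otherwise, some $w_a$ exceeds $W:=\sum_{b\ne a}w_b>0$. Set $\pi_a=1/2$ and $\pi_b=w_b/(2W)$ for $b\ne a$, and take $\mathbf T=\mathbf T_\pi$. The triangle inequality gives $\gamma\le H_\pi(\mathbf T)\le4\sum_b\pi_bh_{ab}^2$. The left side of (6) is therefore at least $\gamma w_aW$, while the sum on the right is at most $3w_aW$.

Now let $U_t=\sum_{y\in[D]^t}\sum_{a\ne b}\sqrt{P_a(y)P_b(y)}$. We have $U_0\le M^2$, and (6) gives $U_{t+1}\le(1-\gamma/6)U_t$. By Fact 2.1, the total error of maximum likelihood after $n$ users is at most $U_n$. This is at most $0.1$ when $n\ge6\ln(10M^2)/\gamma$. ∎

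### 4.2 A bounded number of rounds

**Theorem 4.3** (Protocols with $r$ rounds). For every $1\le r\le\log_2M$, there is an efficient $r$-round protocol with total error at most $0.05$ that always uses
$$O\big(n^*\cdot rM^{1/r}\,(D+\log n^*)\log^4M\big)$$
users. It does not need to know $n^*$.

In the preceding proof, the pairs carried weights of the product form $w_aw_b$. Within a round we receive no feedback, so the natural weights are the pairwise affinities, which need not have this form. We extract a large product-like part by the standard decomposition into expanders [KVV04].

**Lemma 4.4.** Let $w_{ab}\in[0,1]$ be symmetric weights on $R\subseteq[M]$, with zero diagonal and $W:=\sum_{a,b\in R}w_{ab}>0$. One can find in polynomial time a balanced $\pi$ on $R$ such that all Euclidean vectors $\xi_a$ satisfy
$$\sum_{a,b\in R}w_{ab}\|\xi_a-\xi_b\|^2\gtrsim\frac{W^2}{|R|^2\log^2M}\sum_{a,b}\pi_a\pi_b\|\xi_a-\xi_b\|^2.$$

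*Proof.* Split $R$ recursively using Fact 2.3 with $\phi=1/(4\log_2M)$, until every part is a singleton or is certified. Charge each cut to its side with fewer vertices. A vertex $a$ is charged at most $\log_2M$ times, and at most $\phi\,\mathrm{vol}_R(\{a\})$ each time. The cuts therefore have total weight at most $W/4$, or $W/2$ when ordered pairs are counted.

Let the final parts be $U_i$, with internal weights $W_i=\mathrm{vol}_{U_i}(U_i)\le|U_i|^2$. Then
$$W/2\le\sum_iW_i\le|R|\max_i\sqrt{W_i}.$$
The heaviest part thus has $W_i\ge W^2/(4|R|^2)$, and its certificate is the desired inequality. Its degree distribution $\pi$ is balanced because the diagonal is zero. ∎

**Lemma 4.5** (One round). Given $S\subseteq[M]$ and an integer $1\le m<|S|$, there is an efficient one-round procedure with $O\big(|S|\log^4M/(m\gamma)\big)$ users that outputs a set $S'\subseteq S$. We always have $|S'|\le m$, and $P_a(a\notin S')\le1/(20M^2)$ for every $a\in S$.

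*Proof.* Start with an empty list of channels, $R=S$, $w_{aa}=0$, and $w_{ab}=1$ for $a\ne b$. Repeat the following steps:

1. While some $a\in R$ has $\sum_{b\in R}w_{ab}<m/2$, delete it from $R$. Stop if $R$ is empty.
2. Obtain $\pi$ from Lemma 4.4, and append $\mathbf T_\pi$ to the list.
3. For all $a,b\in S$, multiply $w_{ab}$ by $\beta(\mathbf T_\pi p_a,\mathbf T_\pi p_b)$.

*Length of the list.* The weight $W=\sum_{a,b\in R}w_{ab}$ starts below $M^2$ and never increases. In step 2, it is at least $m|R|/2\ge1/2$. Apply Lemma 4.4 to the vectors $\xi_a=\sqrt{\mathbf T_\pi p_a}$, and then apply Lemma 4.1. Step 3 decreases $W$ by
$$\frac12\sum_{a,b\in R}w_{ab}\,d_h^2(\mathbf T_\pi p_a,\mathbf T_\pi p_b)\gtrsim\frac{W^2\gamma}{|R|^2\log^2M}\gtrsim W\cdot\frac{m\gamma}{|S|\log^2M}.$$
The list therefore has $O(|S|\log^3M/(m\gamma))$ channels.

*Decoding.* Assign each channel in the list to $\lceil\log_2(20M^3)\rceil$ users. Call distinct $a,b\in S$ *separated* if their final weight is below $1/2$. A separated pair satisfies $\beta(P_a,P_b)\le1/(20M^3)$. On receiving the messages $y$, output
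$$S'=\{a\in S:\ P_a(y)>P_b(y)\text{ for every }b\text{ separated from }a\}.$$
The error bound follows from Fact 2.1 and a union bound.

No two elements of $S'$ are separated. Since weights only decrease, the first element of $S'$ to be deleted from $R$ had degree at least $(|S'|-1)/2$ at that time. This degree was below $m/2$, so $|S'|\le m$. ∎

*Proof of Theorem 4.3.* Let $K=\lceil M^{1/r}\rceil$ and start with $S=[M]$. In round $t$, if $|S|>K^{r-t}$, apply Lemma 4.5 with $m=K^{r-t}$ and replace $S$ by $S'$. Each round uses $O(K\log^4M/\gamma)$ users. After $r$ rounds, at most one hypothesis remains, and we output it (or an arbitrary index if none does). The total error is at most $Mr/(20M^2)\le0.05$. ∎

**Corollary 4.6** (Approximating the sample complexity). A randomized algorithm, running in time polynomial in the input length, $D$, and $n^*$, outputs a number $\hat n$ that satisfies, with probability at least $2/3$,
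$$n_r^*\le\hat n\lesssim n_r^*\cdot rM^{1/r}(D+\log n^*)\log^4M.$$

*Proof.* Simulate the protocol $\lceil20M\ln(3M)\rceil$ times under each hypothesis, and let $\hat n$ be the largest number of users observed. The upper bound follows from Theorem 4.3 and $n^*\le n_r^*$.

For each hypothesis, $\hat n$ is at least the $(1-\frac1{20M})$-quantile of the number of users, except with probability $1/(3M)$. When this holds for all hypotheses, stopping the protocol at $\hat n$ users adds at most $0.05$ to its total error. Hence $n_r^*\le\hat n$. ∎

### 4.3 Bounded likelihood ratios

Product weights were needed only to supply a common reference distribution. If all likelihood ratios are bounded, any member of the family can serve as the reference.

**Proposition 4.7.** Suppose $p_a(x)\le\kappa p_b(x)$ for all $a,b,x$. Then an efficient one-round protocol solves the problem with $O\big(\kappa^2n_1^*(D+\log(\kappa n_1^*))\log M\big)$ users.

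*Proof.* We build a list of channels greedily. For $a\neq b$, let $w_{ab}$ be the affinity of the message laws under the current list, and let $\pi_{ab}\propto w_{ab}$. Put $F(\mathbf T)=\sum_{a\ne b}\pi_{ab}d_h^2(\mathbf Tp_a,\mathbf Tp_b)$.

The channels of an optimal one-round protocol satisfy $\sum_id_h^2(\mathbf T_ip_a,\mathbf T_ip_b)\ge0.9^2$ for every pair, by Fact 2.1. Thus $\max F\ge0.8/n_1^*$.

Define $\Phi$ using $q=p_1$, restricted to its support, and the vectors $p_a-p_b$. For $s,s'\in[s_0/\kappa,\kappa s_0]$, the ratio of $(\sqrt s+\sqrt{s'})^2$ to $s_0+|s-s'|$ lies in $[1/(2\kappa),4\kappa]$. Hence $\Phi/(4\kappa)\le F\le2\kappa\Phi$, and Theorem 3.1 finds a channel with
$$F(\mathbf T)\gtrsim\frac1{\kappa^2n_1^*(D+\log(\kappa n_1^*))}.$$
Appending it multiplies $\sum_{a\ne b}w_{ab}$ by $1-F(\mathbf T)/2$. Once this sum is at most $0.1$, maximum likelihood solves the problem. ∎

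## 5 Lower bounds

**Theorem 5.1** (Hardness of approximation). Fix $r\ge1$, $D\ge2$, and $\eta\in(0,1/r)$. It is NP-hard to approximate $n_r^*(\mathcal P,D)$ within a factor of $M^{1/r-\eta}$. This holds even when the input length and $n_r^*$ are polynomial in $M$.

On such instances, Corollary 4.6 achieves the factor $O(M^{1/r}\log^5M)$ in randomized polynomial time, so the exponents match. The theorem follows from the next reduction.

**Proposition 5.2.** Given $r\ge1$ and a graph $G$ on $N\ge2$ vertices, one can construct, in time $\mathrm{poly}(M)$, a family of $M=2N^r$ distributions such that for every $D\ge2$,
$$\frac{\chi_f(G)N^2}{125D}\le n_r^*\lesssim\chi(G)N^2\log^4M,\qquad n_{r+1}^*\lesssim N^2\log^4M.$$

*Proof of Theorem 5.1.* By Proposition 5.2 and Fact 2.4, an $M^{1/r-\eta}$-approximation of $n_r^*$ approximates $\chi(G)$ within $O(N^{1-r\eta}D\log^5M)$. This is at most $N^{1-\eta/2}$ for large $N$, and is therefore NP-hard. ∎

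**Remark 5.3** (The value of one more round). For the complete graph, Proposition 5.2 gives $n_r^*/n_{r+1}^*\gtrsim M^{1/r}/(D\log^4M)$. Thus the exponent in Theorem 4.3 is optimal even with unlimited computation.

The construction has two ingredients. Each vertex hides a rare signal in its own block of symbols and places much more noise on the blocks of its neighbors. One output of a channel can then listen only to an independent set of vertices. The signal encodes a chain of pointers, which uses up the remaining rounds. Pointer chasing is a standard device for separating rounds; see [JMR20] for its use under local privacy.

### 5.1 The construction

Let $\ell=\lceil\log_2N\rceil$ and $\epsilon=N^{-2}$, and fix an injective code $b:[N]\to\{\pm1\}^\ell$. The hypotheses are indexed by $\theta=(\theta_1,\dots,\theta_{r+1})\in[N]^r\times[2]$.

To each prefix $u\in\bigcup_{j=1}^r[N]^j$ and each $i\in[\ell]$, assign a different nonconstant Walsh function $\omega_{u,i}$ on a Boolean cube $\mathcal Z$. We can take $|\mathcal Z|\le2M\ell$. These functions are $\pm1$-valued, have mean zero, and are orthonormal under the uniform measure. Inner products in this section refer to that measure. For $j\in[r]$, define
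$$g_{\theta,j}=\frac1{2r\ell}\sum_{i=1}^\ell b_i(\theta_{j+1})\,\omega_{\theta_{\le j},i},$$
so that $\sum_j|g_{\theta,j}|\le1/2$.

The domain consists of $N$ *labels*, one per vertex, together with $[N]\times\mathcal Z$. Set
$$p_\theta(v,z)=\frac1{|\mathcal Z|}\cdot\begin{cases}\epsilon\big(1+\sum_{j=1}^rg_{\theta,j}(z)\big),&v=\theta_1,\\[2pt] 1/(2N),&v\text{ is adjacent to }\theta_1,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{7}$$
The remaining mass is at least $1/4$ and depends only on $\theta_1$. We place it on the label $\theta_1$.

### 5.2 Proof of the upper bounds in Proposition 5.2

We use only binary channels. To learn $b_i(\theta_1)$, users report whether their sample is a label $v$ with $b_i(v)=1$. This happens with probability either zero or at least $1/4$.

Next, let $I$ be an independent set, and choose for each $v\in I$ a prefix $u^v$ beginning with $v$. Let users report whether their sample is a pair $(v,z)$ with $v\in I$ and $\omega_{u^v,i}(z)=1$. Suppose that $\theta_1\in I$ and $u^{\theta_1}=\theta_{\le j}$. The other blocks of $I$ then have no mass, so the report is positive with probability
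$$\frac\epsilon2\left(1+\frac{b_i(\theta_{j+1})}{2r\ell}\right).$$

Note that $r\ell\asymp\log M$. By the Chernoff bound, a group of $O(\epsilon^{-1}\log^3M)$ users determines a bit of either kind with error at most $1/(10M(r+1)\ell)$.

In round 1, we learn $\theta_1$. In the same round, we use the second construction for every $i$ and every class of an optimal coloring, with $u^v=(v)$. The class containing $\theta_1$ reveals $\theta_2$. In round $t\ge2$, we use $I=\{\theta_1\}$ and the known prefix $\theta_{\le t}$ to learn $\theta_{t+1}$.

The output depends on $(r+1)\ell$ bits, so the total error is at most $0.1$. There are $(\chi(G)+r)\ell\lesssim\chi(G)\log M$ groups, which gives the bound on $n_r^*$. With $r+1$ rounds, we learn $\theta_1$ in a round of its own and need no coloring. ∎

### 5.3 Proof of the lower bound in Proposition 5.2

Draw the coordinates of $\theta$ independently, with $\theta_1$ following the distribution in Fact 2.4 and the others uniform. For $t\in[r]$, let $p_\theta^{(t)}$ be obtained from (7) by keeping only the terms $g_{\theta,j}$ with $j<t$. This distribution depends only on $\theta_{\le t}$.

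**Claim 5.4.** For every $t\in[r]$, every value of $\theta_{<t}$, and every $\mathbf T\in\mathcal T_D$,
$$\mathbb E\big[d_h^2(\mathbf Tp_\theta,\mathbf Tp_\theta^{(t)})\,\big|\,\theta_{<t}\big]\le\frac{\epsilon D}{\chi_f}.$$

*Proof.* Fix an output $y$. Let $T_v(z)=\mathbf T(y\mid v,z)\in[0,1]$, let $\mu_v$ be the mean of $T_v$, and let $G_\theta=\sum_{j\ge t}g_{\theta,j}$. Then
$$(\mathbf Tp_\theta)_y-(\mathbf Tp_\theta^{(t)})_y=\epsilon\langle T_{\theta_1},G_\theta\rangle,\qquad(\mathbf Tp_\theta^{(t)})_y\ge\frac{\epsilon\mu_{\theta_1}}2+\frac1{2N}\sum_{v\sim\theta_1}\mu_v.$$
If $\mu_{\theta_1}=0$, the output $y$ contributes nothing to the squared distance. Otherwise, since $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/s'$, it contributes at most
$$E_\theta:=\frac{2\epsilon^2\langle T_{\theta_1},G_\theta\rangle^2}{\epsilon\mu_{\theta_1}+N^{-1}\sum_{v\sim\theta_1}\mu_v}.$$

*Case 1: $t=1$.* We have $|\langle T_{\theta_1},G_\theta\rangle|\le\mu_{\theta_1}/2$. Let $I$ be the set of vertices $v$ for which $\mu_v$ is strictly larger than its value at every neighbor. This set is independent, so $\theta_1\in I$ with probability at most $1/\chi_f$.

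If $\theta_1\in I$, then $E_\theta\le\epsilon/2$. If not, the denominator is at least $\mu_{\theta_1}/N$, and $E_\theta\le N\epsilon^2/2=\epsilon/(2N)$. Since $\chi_f\le N$, the expected contribution is at most $\epsilon/\chi_f$.

*Case 2: $t\ge2$.* Fix every coordinate except $\theta_t$. The $N$ resulting functions $G_\theta$ involve disjoint sets of Walsh functions. They are therefore orthogonal, and each has norm at most $1/2$. Bessel's inequality gives
$$\sum_{\theta_t}\langle T_{\theta_1},G_\theta\rangle^2\le\tfrac14\|T_{\theta_1}\|^2\le\tfrac14\mu_{\theta_1}.$$
The expected contribution is thus at most $\epsilon/(2N)\le\epsilon/\chi_f$.

Summing over the $D$ outputs proves the claim. ∎

Now take an $r$-round protocol that solves the problem with at most $n$ users, and pad its last round with constant channels. Let $Q_\theta$ be the law of its messages when the users of round $t$ receive samples from $p_\theta^{(t)}$.

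The law $Q_\theta$ does not depend on $\theta_{r+1}$, so the protocol is correct under $Q_\theta$ with average probability at most $1/2$. Under $P_\theta$, it is correct with probability at least $0.9$. Hence $\mathbb E_\theta\,d_{\rm TV}(P_\theta,Q_\theta)\ge0.4$.

Under $Q_\theta$, the law of the messages before round $t$ depends only on $\theta_{<t}$. Given $\theta_{<t}$, the size and the channels of round $t$ are therefore independent of $\theta_{\ge t}$. Let $V_\theta$ be the sum in Lemma 2.6 for the pair $(P_\theta,Q_\theta)$. Applying Claim 5.4 to each user gives $\mathbb E_\theta\mathbb E_{Q_\theta}[V_\theta]\le n\epsilon D/\chi_f$. Lemma 2.6 now yields
$$0.4\le0.2+25\,n\epsilon D/\chi_f,$$
that is, $n\ge\chi_fN^2/(125D)$. ∎

## 6 Discussion

For a fixed message alphabet, we have determined the exponent with which the $r$-round sample complexity can be approximated efficiently. Interaction helps the designer because, given the earlier messages, the hypotheses can all be compared with one mixture. Without it, different pairs rely on different rare events, and deciding which of these events can share a message is a coloring problem. Proposition 4.7 shows that large likelihood ratios are necessary for this obstruction in one round.

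Several questions remain. Our approximation factors grow linearly in $D$, and we do not know whether this is necessary. Although the logarithm in Lemma 3.3 is tight, we have not shown that either logarithm in Theorem 4.2 is unavoidable for efficient protocols. It would also be interesting to find instance-optimal protocols that tolerate contamination in total variation distance.
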